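\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Surf}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\BSO}{\operatorname{B}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\res}{\operatorname{res}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{ARMA processes with the same limiting eigenvalue distribution}
\author{Claude}
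\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If the rows of a large data matrix are independent copies of a real causal ARMA process, the eigenvalue distribution of the sample covariance matrix has a limit that is determined by the aspect ratio and the spectral density. We ask to what extent the limit determines the spectral density. The limit is unchanged when the backshift operator is replaced by an all-pass filter without constant term. We prove that this is the only ambiguity up to finitely many choices: the ARMA spectral densities, of all orders, with a given limit are exactly the all-pass transforms of finitely many densities. One density suffices if the autoregressive and moving average orders differ by one, and also for almost all parameter values of any given orders. One does not always suffice: we exhibit an ARMA(3,1) and an ARMA(4,2) process that have the same limit but are not all-pass transforms of a common process.
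\end{abstract}

\maketitle

\section{Introduction and main results}

Serial dependence changes the eigenvalues of a high-dimensional sample covariance matrix. Let $\X=(X_{i,t})_{it}$ be a $p\times n$ matrix whose rows are independent copies of the ARMA$(r,s)$ process
\begin{equation}\label{eq-arma}
a(\BSO)X_t=\sigma\, b(\BSO)Z_t,\qquad t\in\Z .
\end{equation}
Here $\BSO$ is the backshift operator, $\sigma>0$, and the $Z_t$ are i.\,i.\,d.\ with mean zero, variance one and finite fourth moment. The real polynomials $a(z)=\sum_{j=0}^r a_jz^j$ and $b(z)=\sum_{j=0}^s b_jz^j$ have degrees exactly $r$ and $s$, satisfy $a_0=b_0=1$, and have no common zero. We assume that $a$ has no zero in the closed unit disk. As usual, and without loss of generality, $b$ has none in the open unit disk. The spectral density of the process is $\omega\mapsto f(\ee^{\ii\omega})$, where
\begin{equation}\label{eq-f}
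f(z)=\sigma^2\,\frac{b(z)b(1/z)}{a(z)a(1/z)} .
\end{equation}
We denote by $\mu_f$ the law of $f(\ee^{\ii\omega})$ when $\omega$ is uniform on $[0,2\pi]$. The Stieltjes transform of a measure $\mu$ is $m_\mu(\zeta)=\int(t-\zeta)^{-1}\mu(\dd t)$.

Suppose that $n/p\to y\in(0,\infty)$. Pfaffel and Schlemm \cite[Theorem 1.1]{PS} proved that the empirical spectral distribution of $p^{-1}\X\X^T$ then converges almost surely to a limiting spectral distribution (LSD) $\hat F_f$ with bounded support. Its Stieltjes transform $m$ is the unique self-map of the upper half-plane $\C^+$ such that
\begin{equation}\label{eq-PS}
\frac1{m(\zeta)}=-\zeta+y\int\frac{t}{1+t\,m(\zeta)}\,\mu_f(\dd t).
\end{equation}
Related results are contained in \cite{BZ,BJNS,JWMH,Yao}, and the formula was extended to regular stationary processes in \cite{MP}. The ratio $y$ is fixed throughout, and none of our conclusions depends on its value.

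These laws have been proposed as benchmarks for observed eigenvalues \cite{BJNS}, and in the AR(1) case the coefficient has been estimated by fitting the law to data \cite{YP}. For a general ARMA model such a fit raises the question of identifiability: \emph{which ARMA processes have the same LSD?} The limit sees $f$ only through $\mu_f$, whose density is a sum of $1/|f'|$ over the level sets of $f$. Among general linear processes every rearrangement of the frequencies is therefore invisible. The problem is to decide which rearrangements of a rational function are again rational.

The closest earlier work that we know of concerns the recovery of a Laurent polynomial with non-negative coefficients from the constant terms of its powers, that is, of a random walk on $\Z$ from its return probabilities. Zhou \cite{Zhou} treated symmetric walks. Larsen \cite{Larsen} proved uniqueness for generic unbiased walks, and for those whose extreme steps are coprime, by Galois-theoretic arguments that rest on the classification of finite simple groups. See \cite{BGM} for walks on lattices. We are not aware of a corresponding result for rational functions, where a new, continuous ambiguity appears.

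To describe it we need some notation. We write $\DD$ for the open unit disk and $\TT$ for the unit circle. Let $\RR$ be the set of non-constant rational functions with real coefficients that satisfy $f(1/z)=f(z)$ and are finite and non-negative on $\TT$. By the Fej\'er--Riesz theorem, these are exactly the functions \eqref{eq-f}, white noise excepted. The \emph{order} of $f$ is $N=\max(r,s)$. The degree of $f$ is $2N$, and $f(z)=P(z+1/z)$ for a rational function $P$ of degree $N$. Rational functions are always regarded as self-maps of the Riemann sphere. Let $\BB$ be the set of finite Blaschke products with real coefficients that vanish at the origin. Its elements are the all-pass filters
\begin{equation}\label{eq-allpass}
\beta(z)=\pm\frac{z^d\,h(1/z)}{h(z)},\qquad d\geq1,
\end{equation}
where $h$ is a real polynomial of degree less than $d$ with $h(0)=1$ and no zero in $\overline\DD$.

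If $f\in\RR$ and $\beta\in\BB$, then $f\circ\beta\in\RR$. It is the spectral density obtained by replacing $\BSO$ with $\beta(\BSO)$ in \eqref{eq-arma}, an operation familiar from filter design \cite{Con}. Since $\beta^j$ has mean $\beta(0)^j=0$ on $\TT$ for all $j\geq1$, the map $\beta$ preserves the uniform distribution on $\TT$. Hence $\mu_{f\circ\beta}=\mu_f$. We call $f$ \emph{reduced} if $f=F\circ\beta$ with $F\in\RR$ and $\beta\in\BB$ is possible only for $\beta(z)=\pm z$. By induction on the degree, every element of $\RR$ is an all-pass transform of a reduced one.

Our first result holds for every ARMA process other than white noise, and it puts no bound on the order of the competing processes.

\begin{theorem}\label{thm-finite}
For every $f\in\RR$ there are finitely many reduced $F_1,\dots,F_R\in\RR$ such that
\[
\{g\in\RR:\hat F_g=\hat F_f\}=\{F_j\circ\beta:\ 1\leq j\leq R,\ \beta\in\BB\}.
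\]
\end{theorem}

We denote the smallest possible $R$ by $R(f)$. It counts the reduced densities with LSD $\hat F_f$, where $F(z)$ and $F(-z)$ are counted once. If $R(f)=1$, then $g$ has the same LSD as $f$ exactly when both are all-pass transforms of a common density.

\begin{theorem}\label{thm-unique}
Let $f(z)=P(z+1/z)\in\RR$ be given by \eqref{eq-f}. Then $R(f)=1$ if one of the following conditions holds:
\begin{enumerate}[i)]
\item $|r-s|=1$, or $r=s$ and $a_1+a_{r-1}/a_r\neq b_1+b_{r-1}/b_r$;
\item $P(2)\neq P(-2)$, and neither of these numbers is a critical value of $P$.
\end{enumerate}
Condition ii) also implies that $f$ is reduced. For every $(r,s)\neq(0,0)$, it holds for Lebesgue almost all values of the coefficients.
\end{theorem}

One might now expect that $R(f)=1$ always. This is false.

\begin{theorem}\label{thm-exotic}
Let $u,u',v,\rho$ be real numbers with $0<|\rho|<1$, and assume that
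\[
a(z)=1+uz+vz^2+\rho u'z^3+\rho^2z^4\quad\text{and}\quad \tilde a(z)=1+u'z+vz^2+\rho uz^3+\rho^2z^4
\]
have no zeros in $\overline\DD$. Then the processes $a(\BSO)X_t=Z_t-Z_{t-2}$ and $\tilde a(\BSO)Y_t=Z_t-Z_{t-2}$ have the same LSD. Moreover, for $0<|\varphi|<1$, the processes
\begin{equation}\label{eq-pair}
(1-\varphi^2\BSO^3)X_t=Z_t+Z_{t-1}\quad\text{and}\quad(1-\varphi\BSO)(1-\varphi\BSO^3)Y_t=Z_t-Z_{t-2}
\end{equation}
have the same LSD, and both of their spectral densities are reduced. In particular, $R\geq2$ for these two processes.
\end{theorem}

\begin{remark}
The pair \eqref{eq-pair} shows that the LSD need not determine the order of a reduced density, and that condition i) cannot be extended to $|r-s|=2$. The unit roots are inessential. Adding the same positive constant to both densities gives reduced, invertible ARMA(3,3) and ARMA(4,4) processes with a common LSD. So the inequality in condition i) cannot be omitted either.
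\end{remark}

\begin{remark}
We do not classify all $f$ with $R(f)\geq2$. Theorem \ref{thm-galois} below locates the competitors of any given $f$: they come from the finitely many subfields of one Galois extension of $\C(\lambda)$, which is determined by the LSD. In this sense every exception resembles Sunada's construction of isospectral manifolds as quotients of a common cover \cite{Sunada}.
\end{remark}

The three theorems are proved in Section \ref{sec-proofs}. Section \ref{sec-examples} treats ARMA(1,1) processes and draws consequences for estimation.

\section{Proofs}\label{sec-proofs}

We first observe that $\hat F_f=\hat F_g$ if and only if $\mu_f=\mu_g$. One direction is the uniqueness in \eqref{eq-PS}. For the other, the LSD determines the analytic function $x\mapsto\int t(1+tx)^{-1}\mu_f(\dd t)$ on the open set $m(\C^+)$. It therefore determines the Taylor coefficients of this function at zero, which are, up to sign, the moments of the compactly supported measure $\mu_f$.

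From now on let $f,g\in\RR$ satisfy $\mu_f=\mu_g=\mu$; the case $g=f$ is allowed. As in the work on the polynomial moment problem \cite{PM}, we express a Cauchy integral through the branches of $f^{-1}$ and let the monodromy group act. We use standard facts on algebraic functions, for which we refer to \cite{Forster}.

Choose an open disk $\Delta$, centred on the real axis, that avoids $f(\TT)=g(\TT)$, the points $f(0)$ and $g(0)$, and the critical values of $f$ and $g$. Let $\Omega_f$ be the set of the $2N$ holomorphic solutions $z=z(\lambda)$ of $f(z)=\lambda$ on $\Delta$. We call them the \emph{roots} of $f$, and define $\Omega_g$ likewise. Let $K_f$, $K_g$ and $K$ be the fields generated over $\C(\lambda)$ by $\Omega_f$, by $\Omega_g$, and by both. The extension $K/\C(\lambda)$ is finite and Galois. Its group $G$ is transitive on $\Omega_f$ and on $\Omega_g$, and commutes with the inversion $z\mapsto1/z$ of these sets. We write $G_z$ for the stabilizer of a root $z$; its fixed field is $\C(z)$.

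No root takes a value in $\TT$. We can therefore put
\[
\epsilon(z)=1\ \text{ if }|z|<1\text{ on }\Delta,\qquad \epsilon(z)=-1\ \text{ if }|z|>1\text{ on }\Delta,
\]
so that $\epsilon(1/z)=-\epsilon(z)$. Complex conjugation acts by $(\kappa u)(\lambda)=\overline{u(\bar\lambda)}$. The map $\kappa$ permutes $\Omega_f$ and $\Omega_g$, preserves $\epsilon$, normalizes $G$ and fixes $m_\mu$.

Finally, let $\Surf$ be the compact Riemann surface with function field $K$. The group $G$ acts on it by the rule $(\gamma u)(\gamma\xi)=u(\xi)$, and is transitive on each fibre of $\lambda$. For a point $\xi\in\Surf$ above $f(0)\in\R\cup\{\infty\}$, define
\[
C_f(\xi)=\{z\in\Omega_f:z(\xi)=0\},\qquad \psi_f(\xi)=\frac1{e_f}\sum_{z\in C_f(\xi)}\epsilon(z),
\]
where $e_f$ is the local degree of $f$ at the origin. The set $C_f(\xi)$ has $e_f$ elements, and they form one cycle of the local monodromy, that is, one orbit of the stabilizer of $\xi$. We also have $C_f(\gamma\xi)=\gamma C_f(\xi)$.

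The main step is to show that the Stieltjes transform of $\mu$ retains the full monodromy of a reduced density.

\begin{theorem}\label{thm-galois}
The function $m_\mu$ is algebraic over $\C(\lambda)$. Let $K_\mu$ be the field generated over $\C(\lambda)$ by its conjugates. If $f$ is reduced, then $K_f=K_\mu$.
\end{theorem}

\begin{proof}
We use Lemmas \ref{lem-residues} and \ref{lem-fold}, which are proved below. By Lemma \ref{lem-residues} we have $m_\mu\in K_f$, and hence $K_\mu\subset K_f$. Let $H$ be the subgroup of $G$ that fixes $K_\mu$ pointwise. It is normal in $G$ and is normalized by $\kappa$. The partition of $\Omega_f$ into $H$-orbits is therefore invariant under $G$, inversion and $\kappa$.

By Lemma \ref{lem-residues} there is a point $\xi_0$ with $\psi_f(\xi_0)=1$. Take $z_0\in C_f(\xi_0)$ and $\gamma\in H$. Since $\gamma$ preserves the differential $m_\mu\,\dd\lambda$, formula \eqref{eq-res} shows that $\psi_f(\gamma\xi_0)=1$. An average of signs equals one only if every sign does, and $\gamma z_0\in C_f(\gamma\xi_0)$. Thus $\epsilon=1$ on the whole orbit $Hz_0$. By Lemma \ref{lem-fold}, all $H$-orbits in $\Omega_f$ are singletons. This means that $K_f\subset K_\mu$.
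\end{proof}

\begin{lemma}\label{lem-residues}
The function $m_\mu$ belongs to $K_f$. If $\ell_\xi$ is the local degree of $\lambda$ at $\xi\in\Surf$, then
\begin{equation}\label{eq-res}
\frac1{\ell_\xi}\res_\xi(m_\mu\,\dd\lambda)-\one_{\{\lambda(\xi)=\infty\}}=
\begin{cases}\psi_f(\xi)-1,&\lambda(\xi)=f(0),\\0,&\text{otherwise.}\end{cases}
\end{equation}
Moreover, $f(0)=g(0)$, $\psi_f=\psi_g$, and $\psi_f$ attains the value one.
\end{lemma}

\begin{proof}
Put $\lambda_0=f(0)=f(\infty)$, and let $\Phi\in K_f$ be the product of the roots $z\in\Omega_f$ with $\epsilon(z)=1$. For $\lambda\in\Delta$, the residue theorem gives
\begin{equation}\label{eq-cauchy}
m_\mu(\lambda)=\frac1{2\pi\ii}\oint_\TT\frac{\dd z}{z(f(z)-\lambda)}
=\frac1{\lambda_0-\lambda}+\sum_{z\in\Omega_f:\ \epsilon(z)=1}\frac1{zf'(z)}
=\frac1{\lambda_0-\lambda}+\frac{\Phi'(\lambda)}{\Phi(\lambda)},
\end{equation}
where the term $1/(\lambda_0-\lambda)$ is absent if $\lambda_0=\infty$. In particular, $m_\mu\in K_f$. For finite and infinite $\lambda_0$ alike, it follows that the left-hand side of \eqref{eq-res} equals
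\[
\ell_\xi^{-1}\ord_\xi\Phi-\one_{\{\lambda(\xi)=\lambda_0\}} .
\]
If $\lambda(\xi)\neq\lambda_0$, no root of $f$ has a zero or a pole at $\xi$. If $\lambda(\xi)=\lambda_0$, the roots in $C_f(\xi)$ have order $\ell_\xi/e_f$ at $\xi$, their inverses have order $-\ell_\xi/e_f$, and all other roots of $f$ have order zero. Exactly one of $z$ and $1/z$ is a factor of $\Phi$, so $\ord_\xi\Phi=\ell_\xi\psi_f(\xi)$. This proves \eqref{eq-res}.

By transitivity, the average of $\psi_f(\gamma\xi)$ over $\gamma\in G$ is the average of $\epsilon$ over $\Omega_f$, which is zero. The right-hand side of \eqref{eq-res} is thus supported above $f(0)$ and does not vanish identically. The left-hand side depends only on $\mu$. Comparing with the same formula for $g$, we obtain first $f(0)=g(0)$ and then $\psi_f=\psi_g$.

For the last claim, join the centre of $\Delta$ to $\lambda_0$ by a path that runs through $\C^+$ and avoids the critical values of $f$ and $g$, apart from its endpoint. Continue all roots along it. This lifts the path to $\Surf$, where it ends in a point $\xi_0$ above $\lambda_0$. Since $f$ is real on $\TT$, no root of $f$ crosses $\TT$ on the way. Those that tend to zero must have started in $\DD$, and so $\psi_f(\xi_0)=1$.
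\end{proof}

The next lemma produces an all-pass filter from information about a single class of roots. It relies on the fact that $\TT$ separates the sphere.

\begin{lemma}\label{lem-fold}
Let $\sim$ be an equivalence relation on $\Omega_f$ that is invariant under $G$, inversion and $\kappa$. Assume that $\epsilon=1$ on one of its classes. Then $f=F\circ\beta$ with $F\in\RR$ and $\beta\in\BB$, where $\deg\beta$ is the common size of the classes. In particular, if $f$ is reduced, the classes are singletons.
\end{lemma}

\begin{proof}
Let $L$ be the field of rational functions $u$ such that $u(z)=u(z')$ whenever $z\sim z'$. It contains $f$. By L\"uroth's theorem it is generated over $\C$ by one function $\beta$. For a root $z$, the field $\C(\beta(z))$ is the fixed field of the stabilizer of the class of $z$. Hence $\deg\beta$ is the size of the classes, and each class, evaluated at a point of $\Delta$, is a full fibre of $\beta$. By assumption, some fibre $\beta^{-1}(c)$ lies in $\DD$.

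The field $L$ is invariant under $u(z)\mapsto u(1/z)$, and under the map $u\mapsto\bar u$ that conjugates the coefficients. It follows that $\beta(1/\bar z)=J(\beta(z))$ for an antiholomorphic involution $J$ of the sphere. As $J$ fixes the points of $\beta(\TT)$, it is the reflection in a circle. After composing $\beta$ with a M\"obius map, we may assume that this circle is $\TT$. The point $c$ is not on $\TT$, since its fibre is not invariant under $z\mapsto1/\bar z$. Replacing $\beta$ by $1/\beta$ if necessary, we may assume that $c\in\DD$.

Because $\beta(\TT)\subset\TT$, the argument principle shows that all points of $\DD$ have equally many preimages in $\DD$, counted with multiplicity. For the point $c$ this number is $\deg\beta$. Hence all zeros of $\beta$ lie in $\DD$ and, by reflection, all its poles lie outside $\overline\DD$. So $\beta$ is a finite Blaschke product. Composing with an automorphism of $\DD$, we arrange that $\beta(0)=0$ and $\beta(1)=1$. Then $\beta$ and $\bar\beta$ generate $L$ and both fix $0$, $1$ and $\infty$. They are therefore equal, and $\beta\in\BB$.

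As $f\in L$, we have $f=F\circ\beta$ for a rational function $F$. The relations $\bar\beta=\beta$, $\beta(1/z)=1/\beta(z)$ and $\beta(\TT)=\TT$ show that $F\in\RR$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-finite}]
It is enough to show that only finitely many reduced $g$ satisfy $\mu_g=\mu$. Fix one copy of the finite extension $K_\mu$ of $\C(\lambda)$. By Theorem \ref{thm-galois}, for each such $g$ there is $w\in K_\mu$ with $g(w)=\lambda$. The field $\C(w)$ is one of the finitely many fields between $\C(\lambda)$ and $K_\mu$.

If $g$ and $\tilde g$ give the same field, then $\tilde g=g\circ M$ for a M\"obius map $M$. By Lemma \ref{lem-residues}, $M(0)$ and $M(\infty)$ lie in the finite set $g^{-1}(g(0))$. The symmetry $\tilde g(1/z)=\tilde g(z)$ implies $\tilde g'(1)=0$, so $M(1)$ is a critical point of $g$. This leaves finitely many choices for $M$, and each field thus arises from finitely many densities.
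\end{proof}

For Theorem \ref{thm-unique} we attach to each root $z$ the function
\[
\chi_z:G\to\{-1,1\},\qquad\chi_z(\gamma)=\epsilon(\gamma z).
\]
Clearly $\chi_{1/z}=-\chi_z$. We equip the real functions on $G$ with the inner product given by the uniform probability measure. The group acts on them isometrically by $(\tau\chi)(\gamma)=\chi(\gamma\tau)$, and $\tau\chi_z=\chi_{\tau z}$. Fix a point $\xi$ above $f(0)$, and write $C_f=C_f(\xi)$ and $C_g=C_g(\xi)$. The identity $\psi_f(\gamma\xi)=\psi_g(\gamma\xi)$ of Lemma \ref{lem-residues} becomes
\begin{equation}\label{eq-Psi}
\frac1{e_f}\sum_{z\in C_f}\chi_z=\frac1{e_g}\sum_{w\in C_g}\chi_w=:\Psi .
\end{equation}
The following lemma is modelled on the uniqueness of minimal automata \cite{Nerode}, with roots in the role of states.

\begin{lemma}\label{lem-match}
Let $f$ and $g$ be reduced. If $\chi_{z_0}=\chi_{w_0}$ for some $z_0\in C_f$ and $w_0\in C_g$, then $g(z)=f(z)$ or $g(z)=f(-z)$ identically.
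\end{lemma}

\begin{proof}
The relation $\chi_z=\chi_{z'}$ on $\Omega_f$ is invariant under $G$ and inversion. It is invariant under $\kappa$ because $\chi_{\kappa z}(\gamma)=\chi_z(\kappa\gamma\kappa)$. The sign $\epsilon$ is constant on each class. By Lemma \ref{lem-fold}, the map $z\mapsto\chi_z$ is injective on $\Omega_f$, and the same holds on $\Omega_g$. Hence $G_{z_0}=G_{w_0}$, so that $w_0=M(z_0)$ and $f=g\circ M$ for a M\"obius map $M$. Evaluating at $\xi$ gives $M(0)=0$.

Applying $G$, we find $\chi_{M(z)}=\chi_z$ for all $z\in\Omega_f$. Thus $\chi_{M(1/z)}=-\chi_z=\chi_{1/M(z)}$, and injectivity yields $M(1/z)=1/M(z)$. Together with $M(0)=0$, this forces $M(z)=\pm z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-unique}]
We begin with condition i). If $r\neq s$, then \eqref{eq-f} shows that $e_f=|r-s|$. If $r=s$, then $f(0)$ is finite and non-zero, and
\[
f'(0)/f(0)=b_1+b_{r-1}/b_r-a_1-a_{r-1}/a_r .
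\]
So condition i) says that $e_f=1$. If $f=F\circ\beta$, then also $e_F=1$, and we may assume that $f$ is reduced. Let $g$ be reduced with $\mu_g=\mu_f$. By \eqref{eq-Psi}, the average of the functions $\chi_w$, $w\in C_g$, equals $\chi_{z_0}$, where $C_f=\{z_0\}$. All these functions take only the values $\pm1$, so they coincide. Lemma \ref{lem-match} gives $R(f)=1$.

Now assume condition ii). It says that $f(1)\neq f(-1)$, that the only multiple solution of $f(z)=f(1)$ is a double one at $z=1$, and likewise at $z=-1$. If $f=F\circ\beta$, then $\beta(1)=\pm1$ is a critical point of $F$. Its $\deg\beta$ distinct preimages on $\TT$ are multiple solutions of $f(z)=f(1)$. Hence $f$ is reduced. Let $g$ be reduced with $\mu_g=\mu_f$. By Theorem \ref{thm-galois} we have $K=K_f=K_g$, so $G$ acts faithfully on $\Omega_f$ and on $\Omega_g$.

\emph{Step 1: a projection of $\chi_w$.}
Let $\Lambda$ be the set of the $N$ pairs $\{z,1/z\}\subset\Omega_f$, which correspond to the roots of $P$. The \emph{flip} of a pair is the permutation of $\Omega_f$ that exchanges its two members and fixes everything else. By condition ii), the local monodromy above $f(1)$ and above $f(-1)$ is a flip. By transitivity, $G$ contains all $N$ flips. They generate a normal subgroup $E\cong(\Z/2\Z)^N$.

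If $z$ and $z'$ belong to different pairs, a flip negates $\chi_z$ and fixes $\chi_{z'}$. These two functions are therefore orthogonal. The span $V$ of the $\chi_z$, $z\in\Omega_f$, thus has an orthonormal basis indexed by $\Lambda$, on which $G$ acts by signed permutations. The representation $V$ is irreducible, because the flips separate the coordinate axes and $G$ permutes these transitively.

Fix $w\in C_g$. The stabilizer of $\xi$ fixes $\Psi$ and is transitive on $C_g$. Hence \eqref{eq-Psi} gives $\langle\chi_w,\Psi\rangle=\langle\Psi,\Psi\rangle$. This equals $1/e_f$, since $C_f$ contains at most one root of each pair. In other words,
\begin{equation}\label{eq-sumone}
\sum_{z\in C_f}\langle\chi_w,\chi_z\rangle=1 .
\end{equation}
The orthogonal projection $\alpha$ of $\chi_w$ onto $V$ is therefore non-zero. It is fixed by $G_w$.

\emph{Step 2: the $E$-orbits in $\Omega_g$ are cubes.}
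These orbits have a common size $2^k$, and $k\geq1$ by faithfulness. Let $O$ be the orbit of $w$, and let $G_1=EG_w$ be its stabilizer. By L\"uroth's theorem the fixed field of $G_1$ is $\C(u)$, where
\[
u=g_1(w),\qquad g=Q\circ g_1,\qquad\deg g_1=2^k .
\]
The roots of $Q$ correspond to the $E$-orbits. Flips fix every orbit as a set, so $Q$ is unramified above $f(\pm1)$.

Since $E$ is abelian, a flip acts on each orbit either trivially or without fixed points. The number $\nu\geq1$ of orbits on which it acts non-trivially is the same for all flips, because they are conjugate. Thus $g$ has $\nu2^{k-1}$ critical points above each of $f(1)$ and $f(-1)$, and all of them are critical points of $g_1$. But $g_1$ has only $2^{k+1}-2$ critical points, counted with multiplicity. It follows that $\nu=1$.

To each $E$-orbit associate the set of pairs whose flips act non-trivially on it. We have just shown that these non-empty sets partition $\Lambda$. Let $S$ be the set associated with $O$. Its stabilizer is $G_1$, which is transitive on $S$. As $E$ acts trivially on $\Lambda$, the group $G_w$ is also transitive on $S$. The flips outside $S$ fix $w$, so the coordinates of $\alpha$ vanish outside $S$. On $S$ they have a common absolute value $t>0$. The flips in $S$ generate a group that is transitive on $O$ and simply transitive on the vertex set $\{-t,t\}^S$. Projection onto $V$ therefore induces a $G_1$-equivariant bijection
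\begin{equation}\label{eq-cube}
O\longrightarrow\{-t,t\}^S ,
\end{equation}
and in particular $|S|=k$.

\emph{Step 3: $k\leq2$.}
Suppose that $k\geq3$. The stabilizer of a pair $\{z,1/z\}\in S$ has index $k$ in $G_1$. Hence $u=P_1(z+1/z)$, where $\deg P_1=k$ and $P=Q\circ P_1$. By condition ii), $Q$ maps no critical value of $P_1$ to $f(\pm1)$. We will show that $g_1$ has at least $2^k$ critical points, with multiplicity, above the critical values of $P_1$. Together with the $2^k$ critical points found in Step 2, this exceeds $2^{k+1}-2$.

Call the number of points minus the number of cycles the \emph{index} of a permutation. Let $\gamma\in G_1$ be the local monodromy of $K/\C(u)$ at a critical value of $P_1$, and let $i$ be its index on $S$. Then $1\leq i\leq k-1$, and the sum of $i$ over all critical values is $2k-2$. The number of critical points of $g_1$ above the chosen value is the index $I$ of $\gamma$ on $O$. A signed permutation with $c$ cycles fixes at most $2^c$ vertices of the cube. By \eqref{eq-cube} we obtain $I\geq(2^k-2^{k-i})/2$.

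If $i=k-1$, then $\gamma$ is a $k$-cycle on $S$, and $\gamma^j$ has at most $\lfloor k/2\rfloor$ cycles on $S$ unless $k$ divides $j$. By Burnside's lemma, the number of cycles of $\gamma$ on $O$ is then at most
\[
\frac{2^k+(k-1)2^{\lfloor k/2\rfloor}}{k}\leq2^{k-1}.
\]
Indeed, equality holds for $k=3$, and for $k\geq4$ each of the two summands contributes at most $2^{k-2}$. In summary,
\[
2^{-k}I\geq\tfrac14\ \text{ always},\qquad 2^{-k}I\geq\tfrac38\ \text{ if }i\geq2,\qquad 2^{-k}I\geq\tfrac12\ \text{ if }i=k-1 .
\]
We claim that the sum of $2^{-k}I$ over the critical values of $P_1$ is at least one. This is clear if there are four or more of them. If there are two, both have $i=k-1$. If there are three and at least two have $i\geq2$, the sum is at least $\frac14+\frac38+\frac38$. In the remaining case the indices are $1$, $1$ and $2k-4\leq k-1$. Then $k=3$, and the sum is at least $\frac14+\frac14+\frac12$. This proves the claim and gives the contradiction.

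\emph{Step 4: conclusion.}
Suppose that $k=2$. Then $\Omega_g$ consists of $N/2$ orbits of size four. Since $\chi_{1/w'}=-\chi_{w'}$, the span of the $\chi_{w'}$, $w'\in\Omega_g$, has dimension at most $N$. It is $G$-invariant and contains the non-zero element $\Psi$ of the irreducible space $V$, so it equals $V$. Hence $\alpha=\chi_w$ and $2t^2=1$. This is impossible, because $t$ is the absolute value of an average of signs and thus rational.

Therefore $k=1$, and only one term in \eqref{eq-sumone} can be non-zero. So $\langle\chi_w,\chi_z\rangle=1$, that is, $\chi_w=\chi_z$, for some $z\in C_f$. Lemma \ref{lem-match} gives $R(f)=1$.

It remains to show that condition ii) holds almost everywhere. For fixed $(r,s)$, the coefficient vectors that violate it form a semialgebraic set, so it suffices to prove that this set has empty interior. The vectors for which $b$ has no zero on $\TT$ are dense. For such a vector, and for $(c_0,c_1)$ near $(0,1)$, the function $P(c_0+c_1x)$ belongs to an ARMA$(r,s)$ process with nearby coefficients. The points $c_0\pm2c_1$ can be moved independently. They can thus be chosen so that their images under $P$ are distinct and are not critical values.
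\end{proof}

If $a(z)=\prod_{j=1}^4(1-\alpha_jz)$ in Theorem \ref{thm-exotic}, then $\tilde a$ is obtained by the substitution $\alpha_j\mapsto\rho/\alpha_j$, where $\rho^2=\alpha_1\alpha_2\alpha_3\alpha_4$. This substitution is classical. It is an instance of triality for the root system $D_4$ and a multiplicative form of the Regge symmetry (see \cite{Boalch}). That the two processes have the same variance can be read off from the Askey--Wilson integral \cite{AW} at $q=0$. We need equality of all moments of the spectral densities, and prove it directly.

\begin{proof}[Proof of Theorem \ref{thm-exotic}]
For $\varrho$ near $\rho$, define $u_\varrho$, $u'_\varrho$ and $v_\varrho$ by requiring that the three quantities
\begin{equation}\label{eq-invariants}
\frac{u'_\varrho+\varrho u_\varrho}{\varrho},\qquad\frac{u_\varrho+\varrho u'_\varrho}{\varrho},\qquad\frac{1+v_\varrho+\varrho^2}{\varrho}
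\end{equation}
keep the values that they have for $(\rho,u,u',v)$. As $\varrho^2\neq1$, there is a unique solution, and it is continuous in $\varrho$. Let $a_\varrho$ be the polynomial $a$ formed with these parameters. For $\varrho$ close to $\rho$ it has no zero in $\overline\DD$. Put
\[
A_\varrho(z)=\varrho^{-2}a_\varrho(z)a_\varrho(1/z).
\]
The coefficient of $z^4$ in $A_\varrho$ is one, and that of $z^3$ is the first quantity in \eqref{eq-invariants}. The values $A_\varrho(\pm1)$ are the squares of the sum and of the difference of the other two. Hence $A_\varrho-A_\rho$ is a polynomial of degree at most two in $z+1/z$ that vanishes at $z=\pm1$. It is thus a multiple of $z^2-2+z^{-2}$, which equals $-|1-z^2|^2$ on $\TT$. The coefficient of $z^2$ in $A_\varrho$ is
\[
D(\varrho)=\varrho^{-2}\bigl((1+\varrho^2)v_\varrho+\varrho\,u_\varrho u'_\varrho\bigr).
\]
With $t(\varrho)=\rho^2(D(\rho)-D(\varrho))$ and $f=|1-z^2|^2/|a|^2$, we obtain
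\[
1+t(\varrho)f=\frac{A_\varrho}{A_\rho}=\frac{\rho^2}{\varrho^2}\,\frac{|a_\varrho|^2}{|a|^2}\qquad\text{on }\TT .
\]
By Jensen's formula, $\log|a_\varrho|$ and $\log|a|$ have mean zero on $\TT$. Therefore
\begin{equation}\label{eq-log}
\int\log\bigl(1+t(\varrho)x\bigr)\,\mu_f(\dd x)=2\log(\rho/\varrho).
\end{equation}
Exchanging $u$ and $u'$ exchanges $u_\varrho$ and $u'_\varrho$, and leaves $t(\varrho)$ unchanged. So \eqref{eq-log} also holds for $\tilde f=|1-z^2|^2/|\tilde a|^2$. The continuous function $t$ vanishes at $\rho$ and, by \eqref{eq-log}, at no other point nearby. The functions $t\mapsto\int\log(1+tx)\mu_f(\dd x)$ and $t\mapsto\int\log(1+tx)\mu_{\tilde f}(\dd x)$, which are analytic at zero, thus agree on a set that accumulates there. Their Taylor coefficients coincide, and $\mu_f=\mu_{\tilde f}$.

Next take $\rho=\varphi$, $v=0$, $u=-c$ and $u'=-\varphi/c$, where $|\varphi|<c<1$. Then
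\[
a(z)=(1-cz)(1-\varphi^2c^{-1}z^3),\qquad\tilde a(z)=(1-\varphi c^{-1}z)(1-\varphi cz^3),
\]
and neither has a zero in $\overline\DD$. As $c\to1$, the two spectral densities converge almost everywhere on $\TT$ to the densities $f_X$ and $f_Y$ of the processes \eqref{eq-pair}. Hence $\mu_{f_X}=\mu_{f_Y}$.

Finally we check that $f_X$ and $f_Y$ are reduced. An element $\beta\in\BB$ of degree $d$ is exactly $d$-to-one on $\TT$, so $d$ divides the number of distinct zeros of $F\circ\beta$ on $\TT$. As $f_X$ has only the zero $-1$ there, it is reduced. For $f_Y$ we must exclude $d=2$. The only zero of $f_Y$ in $\DD$ is the origin, so both zeros of $\beta$ would lie there, and $f_Y$ would be a function of $z^2$. But $f_Y$ has a pole at $\varphi$ and none at $-\varphi$. The two reduced densities have different orders, and therefore $R(f_X)\geq2$.
\end{proof}

\section{Illustrative examples}\label{sec-examples}

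We first list all ARMA processes that produce the deformed Marchenko--Pastur laws computed in \cite{PS}. We then return to the fitting problem mentioned in the introduction.

\subsection{Processes with the LSD of an ARMA(1,1) process}
Let $X_t=\varphi X_{t-1}+Z_t+\vartheta Z_{t-1}$, where $|\varphi|<1$, $|\vartheta|\leq1$ and $\varphi+\vartheta\neq0$. Here $P$ is a M\"obius map, so condition ii) of Theorem \ref{thm-unique} holds. An ARMA process of any order therefore has the same LSD as $X$ if and only if its spectral density is
\[
\left|\frac{h(z)+\vartheta h^*(z)}{h(z)-\varphi h^*(z)}\right|^2,\qquad h^*(z)=\pm z^dh(1/z),\quad z=\ee^{\ii\omega},
\]
with $d$ and $h$ as in \eqref{eq-allpass}. For $d=1$ this only allows $(\varphi,\vartheta)$ to be replaced by $(-\varphi,-\vartheta)$. For $\vartheta=0$, $d=2$ and $h(z)=1-cz$, one obtains the processes
\[
Y_t=c(1-\varphi)Y_{t-1}+\varphi Y_{t-2}+Z_t-cZ_{t-1},\qquad|c|<1 .
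\]
All of them have the LSD of the AR(1) process with coefficient $\varphi$.

\subsection{Identification from eigenvalues}
Let $f\in\RR$ have order $N$. We call $f$ \emph{locally identifiable} if, with respect to uniform convergence on $\TT$, it is isolated among the densities of order at most $N$ with the same LSD. Theorem \ref{thm-finite} implies that \emph{$f$ is locally identifiable if and only if it is reduced.}

Indeed, if $f=F\circ\beta$ with $\deg\beta\geq2$, the polynomial $h$ in \eqref{eq-allpass} can be varied continuously, and only finitely many choices of $\beta$ give the same composition. Conversely, suppose that $f$ is a limit of other densities $F_j\circ\beta_l$ of order at most $N$. Passing to a subsequence, we may assume that $j$ and $\deg\beta_l$ are fixed. This degree is at least two, because only finitely many of the densities have $\deg\beta_l=1$. Hence $F_j$ has order less than $N$. Along a further subsequence the zeros of $\beta_l$ converge in $\overline\DD$, and $\beta_l$ converges to some $\beta\in\BB$ at all but finitely many points of $\TT$. Then $f=F_j\circ\beta$, and $f$ is not reduced.

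Now let $f$ be reduced of order $N$ with $R(f)=1$. By Theorem \ref{thm-unique} this covers almost all parameter values. Let $\Theta$ be a compact set of triples $\theta=(\sigma,a,b)$ that contains the true one, where $\sigma>0$, the degrees of $a$ and $b$ are at most $N$, and $a$ has no zero in $\overline\DD$. Let $\hat\theta_n\in\Theta$ minimize the L\'evy distance between $\hat F_{f_\theta}$ and the empirical spectral distribution of $p^{-1}\X\X^T$. Then, almost surely,
\[
\min_\pm\ \sup_{z\in\TT}\,\bigl|f_{\hat\theta_n}(z)-f(\pm z)\bigr|\longrightarrow0 .
\]
To see this, note that by \eqref{eq-PS} the moments of $\hat F_{f_\theta}$ are polynomials in those of $\mu_{f_\theta}$, so $\hat F_{f_\theta}$ is continuous in $\theta$. Every accumulation point $\theta$ of the estimators thus satisfies $\hat F_{f_\theta}=\hat F_f$, and hence $f_\theta=f\circ\beta$ for some $\beta\in\BB$. The bound on the order forces $\beta(z)=\pm z$. The eigenvalues of $\X\X^T$ do not change when the observation times are permuted. For these processes they nevertheless determine, in the limit, all autocovariances up to a common change of sign at the odd lags.

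\end{document}
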